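# Statistical inference for modes and monotonicity in deconvolution with normal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on the shape of a distribution on a known bounded interval, observed with normal measurement error of known variance. For distributions with at most $r$ monotone pieces, we show that the likelihood ratio statistics of all true shape hypotheses with $r$ pieces are simultaneously bounded in probability, uniformly in the sample size and the distribution. As a consequence, one test for the number of modes attains a prescribed power at every alternative with at most $m$ modes, using a constant multiple of the sample size needed by the best test designed for that alternative. The same method gives confidence bands for densities with at most $m$ modes which match the best pointwise confidence bounds in this sense. No smoothness is assumed and no bandwidth is chosen. The constants, which we do not evaluate, depend only on the length of the interval, the number of pieces and the error probabilities. For Laplace errors, we show that a logarithmic loss is unavoidable.

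## 1. Introduction

In a deconvolution problem one observes a sample from a distribution $f$, contaminated by independent errors. For normal errors the problem is severely ill-posed, and densities of finite smoothness can be estimated only at logarithmic rates [12]. The question of interest, however, is often qualitative: how many modes does $f$ have, and where does it increase?

Bissantz and Holzmann [8] discuss confidence intervals, confidence bands [7] and a version of Silverman's test for the number of modes [1, 20] in this setting. For each of these, normal errors are left as an exception. The estimator on which the test rests is not defined for small bandwidths, no theory for bands is available, and the data-driven choice of a bandwidth for confidence intervals is posed as an open problem. In their analysis of the Centaurus cluster they therefore work with Laplace errors.

Bands for supersmooth errors have since been developed [15, 17, 21]. They rely on smoothness assumptions and a suitable bandwidth. Tests for monotonicity in deconvolution are given in [5, 18], and confidence intervals over convex classes of mixing distributions in [13]. For the number of modes only lower confidence bounds are possible [10]. Multiscale methods provide these for direct observations [11] and for ordinary smooth errors [19].

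In this paper we treat normal errors, and we measure a procedure against the strongest available benchmark. Given a distribution $f$ and a false hypothesis, let $n^*$ be the sample size needed by the best valid test, which may be designed with knowledge of $f$. We assume that $f$ is supported in a known bounded interval and has at most $r$ monotone pieces. We prove that likelihood ratio tests, with one critical value that does not depend on $n$, are simultaneously valid for all shape hypotheses with $r$ pieces and reject each false one as soon as $n\geq Cn^*$. Thus neither ignorance of $f$ nor simultaneous inference costs more than a constant factor. To our knowledge, no earlier procedure for the number of modes in deconvolution has been shown to have this property.

Bounded likelihood ratios are known for the value of a monotone function in direct problems [2], and function-by-function optimal intervals in shape-constrained regression are constructed in [9]. For general constrained inverse problems, the likelihood ratio need not be bounded independently of the dimension [3]. The closest work on normal mixtures is that of Zhang and Volgushev [23, 24]. They show that the likelihood ratio of all mixing distributions on a bounded set against the true one diverges unless the latter is finitely discrete. Our main task is to show that such overfitting is the same, up to a bounded term, under *all* true shape hypotheses, so that it cancels.

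Section 2 contains the results. In section 3 we study the geometry of the problem, and in section 4 we prove the main theorem. Section 5 treats the resolution of two close peaks and the case of Laplace errors. We close with a discussion in section 6.

## 2. Likelihood ratio inference for shape hypotheses

### 2.1. The model

After a change of location and scale, we observe

$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where all variables $X_i,\epsilon_i$ are independent, the $\epsilon_i$ have the standard normal density $\varphi$, and the $X_i$ have a distribution $f$ on $I=[0,b]$. We also write $f$ for its density, where one exists. Put $g_f=\varphi*f$ and $\mathcal L_n(f)=\sum_i\log g_f(Y_i)$.

A *shape with $r$ pieces* is specified by points $0=a_0\leq\dots\leq a_r=b$ and, for each piece $(a_{l-1},a_l)$, a direction of monotonicity and bounds $0\leq \underline c_l\leq\bar c_l\leq\infty$. It consists of all probability measures $f^{(1)}+\dots+f^{(r)}$, where $f^{(l)}$ has a density on the $l$th piece which is weakly monotone in the given direction and respects the bounds. If $\bar c_l=\infty$, then $f^{(l)}$ may also have an atom at the end towards which the density grows. We consider only nonempty shapes. They are convex and weakly compact.

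Let $\mathcal F_r$ be the union of all shapes with $r$ pieces. A *hypothesis* is any nonempty union of such shapes, and $\mathfrak H_r$ is the family of all hypotheses. Since pieces may be empty, $\mathfrak H_r\subset\mathfrak H_{r+1}$.

The main example is the class $\mathcal M_k\in\mathfrak H_{2k}$ of distributions with at most $k$ modes. It is the union of the shapes with $2k$ alternately increasing and decreasing pieces and bounds $0$ and $\infty$.

### 2.2. The main results

For $\mathcal N\in\mathfrak H_r$ define

$$T_r(\mathcal N)=2\Big(\sup_{\mathcal F_r}\mathcal L_n-\sup_{\mathcal N}\mathcal L_n\Big),\qquad \delta^2(f,\mathcal N)=\inf_{f_1\in\mathcal N}\int\frac{(g_{f_1}-g_f)^2}{g_f}. \tag{2}$$

**Theorem 1.** *For $b>0$, $r\geq1$ and $\gamma\in(0,1)$ there is a constant $c=c(b,r,\gamma)$ with the following property. For every $n\geq1$ and $f\in\mathcal F_r$, with probability at least $1-\gamma$, all $\mathcal N\in\mathfrak H_r$ satisfy*

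$$T_r(\mathcal N)\leq c\quad\text{if } f\in\mathcal N, \tag{3}$$

$$T_r(\mathcal N)\geq\tfrac12\min\{n\delta^2(f,\mathcal N),\log^4n\}-c. \tag{4}$$

Fix $\alpha,\gamma>0$ with $\alpha+\gamma<1$. Let $n^*(f,\mathcal N)$ be the smallest sample size at which *some* level-$\alpha$ test of $\mathcal N$ has power at least $1-\gamma$ at $f$.

**Theorem 2.** *Reject every $\mathcal N\in\mathfrak H_r$ with $T_r(\mathcal N)>c(b,r,\alpha)$.*

*(a) For every $n$ and $f$, the probability of rejecting any true hypothesis is at most $\alpha$.*

*(b) There is $C=C(b,r,\alpha,\gamma)$ such that for every $n$ and $f\in\mathcal F_r$, with probability at least $1-\gamma$, all $\mathcal N\in\mathfrak H_r$ with $n\geq Cn^*(f,\mathcal N)$ are rejected.*

**Proof.** Part (a) is (3), since no hypothesis is true if $f\notin\mathcal F_r$.

For (b), note that the laws of $n^*$ observations under $f$ and under any $f_1\in\mathcal N$ have total variation distance at least $1-\alpha-\gamma$. Bounding this distance by the $\chi^2$-divergence gives

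$$n^*(f,\mathcal N)\,\delta^2(f,\mathcal N)\geq c_0:=\log\big(1+4(1-\alpha-\gamma)^2\big). \tag{5}$$

If $n\geq Cn^*$, then $n\delta^2\geq Cc_0$ and $n\geq C$. For large $C$ the right-hand side of (4) therefore exceeds the critical value. ∎

### 2.3. The number of modes and confidence bands

**Example 1** (The number of modes). No bound on the number of modes has to be known. Let $\hat k$ be the smallest $k$ such that
$$T_r(\mathcal M_k)\leq c(b,r,2^{-r}\alpha)\quad\text{for all } r\geq 2k,$$
with $\hat k=\infty$ if there is none. By (3), $\hat k$ is a lower $(1-\alpha)$-confidence bound for the number of modes, for every $n$ and every distribution on $I$.

Now let $f\in\mathcal M_m$ and $k<m$. The proof of theorem 2(b), with $r=2m$, gives
$$P_f(\hat k>k)\geq1-\gamma\qquad\text{for } n\geq C(b,m,\alpha,\gamma)\,n^*(f,\mathcal M_k).$$

**Example 2** (Confidence bands). Suppose that $f\in\mathcal M_m$. For $x\in(0,b)$, let $\mathcal N^+(x,\theta)$ and $\mathcal N^-(x,\theta)$ consist of the members of $\mathcal M_m$ which, near $x$, are at least and at most $\theta$ times Lebesgue measure, respectively.

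These are unions of shapes with $2m+2$ pieces. Indeed, given a member, refine its partition by two points close to $x$, one on either side. On each piece take the infimum and supremum of its density as bounds, with upper bound $\infty$ if the piece carries an atom. The resulting shape lies in the hypothesis.

Apply theorem 2 with $r=2m+2$ and put
$$\underline f(x)=\inf\{\theta:\mathcal N^-(x,\theta)\text{ is not rejected}\},\qquad \bar f(x)=\sup\{\theta:\mathcal N^+(x,\theta)\text{ is not rejected}\}.$$
With probability at least $1-\alpha$, this band covers $f$ simultaneously at all non-atoms at which the density is continuous.

To compare it with pointwise procedures, let $W$ be any upper $(1-\alpha)$-confidence bound at the single point $x$, valid on $\mathcal M_m$ and based on $n'$ observations. Then $\{W<\theta\}$ is a level-$\alpha$ test of $\mathcal N^+(x,\theta)$. If $P_f(W<\theta)\geq1-\gamma$, it follows that $\bar f(x)\leq\theta$ for $n\geq Cn'$, on the event in theorem 2(b). This event does not depend on $x$, $\theta$ or $W$. The same holds for lower bounds.

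## 3. The geometry of the deconvolution problem

Throughout this section $n$ and $f\in\mathcal F_r$ are fixed. Constants $C$ depend only on $b$ and $r$ and may change from line to line.

### 3.1. Notation

Put $g=g_f$ and $\mathcal H=L^2(\varphi^2/g)$. We write $d(\cdot,\cdot)$ for distance in $\mathcal H$ and $\Pi_V$ for the orthogonal projection onto a subspace $V$.

Let $e_x(y)=e^{xy-x^2/2}$. For a Schwartz distribution $\nu$ supported in $I$, put
$$h_\nu=\int e_x\,\nu(dx)=(\nu*\varphi)/\varphi .$$
Since $e^{-b|y|-b^2/2}\leq h_f(y)\leq e^{b|y|}$, we have $\|e_x\|\leq C$ on $I$. The functional $\ell(h)=\int h\varphi=\langle h,h_f\rangle$ has norm one, and $\ell(e_x)=1$.

The local parameter of a distribution $f_1$ is
$$u(f_1)=\sqrt n\,(h_{f_1}-h_f).$$
Let $U=u(\mathcal F_r)$. For a shape $\mathcal C$, the set $U_{\mathcal C}=u(\mathcal C)$ is compact and convex, and $d(0,U_{\mathcal C})^2=n\delta^2(f,\mathcal C)$.

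All operators below act on the space $\mathcal E\subset\mathcal H$ of smooth functions whose derivatives grow at most exponentially. Let $A=d/dy$, so that $p(A)h_\nu=h_{p\nu}$ for polynomials $p$. The posterior mean $\mu(y)=\mathbb E(X\mid Y=y)$ satisfies $g'/g=\mu-y$, $0\leq\mu\leq b$ and $0\leq\mu'\leq b^2$. Hence the formal adjoint of $A$ is $A^*=-A+y+\mu$, and $AA^*-A^*A=1+\mu'$. For real $t$ this gives

$$\|(A^*-t)h\|^2=\|(A-t)h\|^2+\langle(1+\mu')h,h\rangle. \tag{6}$$

To pass between a distribution and its derivative, we use
$$\partial=A-y,\qquad Sh(y)=\frac1{\varphi(y)}\int_{-\infty}^y(h-\ell(h))\varphi .$$
They satisfy

$$\partial h_\nu=h_{\nu'},\qquad S\partial h=h,\qquad \partial Sh=h-\ell(h). \tag{7}$$

### 3.2. Exponential polynomials

Let $\mathcal P$ be the set of monic polynomials with all zeros in $I$. For $P\in\mathcal P$ of degree $J$, the space $E_P=\ker P(A)$ has dimension $J$. Put
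$$\kappa_J=\frac1{\max\{1,\sqrt{J+1}-2b\}}\leq\frac C{\sqrt{J+1}}.$$

The next lemma gives inequalities of Jackson and Bernstein type. The trace argument in (b) is in the spirit of [6].

**Lemma 1.** *Let $P\in\mathcal P$ have degree $J$.*

*(a) For $h\in\mathcal E$ and $t\in I$, $\ d(h,E_{(x-t)P})\leq\kappa_J\,d((A-t)h,E_P)$.*

*(b) For $h\in E_P$, $\ \|Ah\|\leq CJ\|h\|$.*

**Proof.** (a) For $0\neq v\in C_c^\infty$ put $\rho_t(v)=\|(A^*-t)v\|/\|v\|$. By (6), $\rho_t(v)\geq1$, and $\rho_t(v)$ is 1-Lipschitz in $t$. If $\lambda=(A^*-t)v$, then $\|\lambda\|^2\leq\|v\|\,\|(A-t)\lambda\|$. Together with (6) this yields
$$\rho_t(\lambda)^2\geq\rho_t(v)^2+1.$$

Apply this successively to the zeros of $P$ in increasing order, and finally move the index to $t$. The index travels a total distance of at most $2b$, and $\rho\mapsto(\rho_+^2+1)^{1/2}$ is nondecreasing and 1-Lipschitz. Hence $\lambda=P(A^*)v$ satisfies $\|\lambda\|\leq\kappa_J\|(A^*-t)\lambda\|$. As $\lambda\perp E_P$,
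$$|\langle(A^*-t)\lambda,h\rangle|=|\langle\lambda,(A-t)h\rangle|\leq\kappa_J\|(A^*-t)\lambda\|\,d((A-t)h,E_P).$$
The vectors $(A^*-t)P(A^*)v$ are dense in $E_{(x-t)P}^\perp$, because a function orthogonal to all of them is a weak, and hence a classical, solution of $(A-t)P(A)h=0$. This proves (a).

(b) Adjoin the zeros of $P$ one at a time, and let $v_1,\dots,v_J$ be the corresponding Gram–Schmidt basis. In this basis $A$ is upper triangular, with the zeros on the diagonal. Bessel's inequality gives
$$\sum_{i\leq j}\|A^*v_i\|^2\geq\sum_{i\leq j}\|Av_i\|^2+\sum_{i\leq j}\langle v_i,Av_{j+1}\rangle^2.$$
By (6) the last sum is at most $(1+b^2)j$. Thus $\|Av_j\|^2\leq(1+b^2)j$ for all $j$, and the Hilbert–Schmidt norm of $A$ on $E_P$ is at most $CJ$. ∎

We record two consequences. First, let $Q\in\mathcal P$, $h\in E_Q$ and $j\leq J/2$. Applying (a) to $j$ of the zeros of $P$, and then (b), gives

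$$d(h,E_P)\leq\big(C\deg Q/\sqrt J\big)^j\|h\|. \tag{8}$$

Second, put $\zeta^P_t=(1-\Pi_{E_P})e_t/P(t)$. This extends smoothly to the zeros of $P$, never vanishes, and spans $E_{(x-t)P}\ominus E_P$. Since $(A-t)\zeta^P_t\in E_P$, part (a) shows that

$$\sin\angle(\zeta_t^P,\zeta_{t'}^P)\leq\kappa_J|t-t'|,\qquad t,t'\in I. \tag{9}$$

**Lemma 2.** *For $h\in\mathcal E$ we have $\|Sh\|\leq C\|h\|$. If $h\in E_P$ and $\deg P=J$, then $\|h-\ell(h)\|\leq C(J+1)\|Sh\|$.*

**Proof.** Put $h_0=h-\ell(h)$, $H=\varphi Sh$ and $\sigma(y)=\int_0^y1/g$. From $g'/g=\mu-y$ we get $|g\sigma|\leq\int_0^\infty e^{bs-s^2/2}ds$. Therefore
$$\|Sh\|^2=\int H^2/g=-2\int HH'\sigma\leq C\|Sh\|\,\|h_0\|,$$
which proves the first claim. Since $\partial=\mu-A^*$, we also have $\|h_0\|^2=\langle Sh,(\mu-A)h_0\rangle$. Lemma 1(b), applied to $h_0\in E_{xP}$, gives the second. ∎

### 3.3. The effective dimension

Near a finitely discrete distribution, low moments control high moments [22, 23]. We need a version of this fact for signed measures, with only polynomial dependence on the number of support points. Put $B=b+1$.

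**Lemma 3.** *Let $P,p\in\mathcal P$ with $\deg P=J$ and $\deg p\leq 8(r+1)$. Let $\nu$ be supported in $I$, and suppose that $Pp\,\nu$ is a measure of constant sign. Then*
$$d(A^ih_\nu,E_P)\leq(J+2)^CB^i\|h_\nu\|,\qquad i\geq0.$$

**Proof.** We may assume that $\omega=Pp\,\nu\geq0$. After multiplying $p$ by a fixed power of $x$, we may also assume that $b\kappa_{\deg(Pp)}\leq1/2$. Write $\Pi=\Pi_{E_{Pp}}$ and $\zeta_t=\zeta_t^{Pp}$. For every polynomial $p_1$,
$$h_{p_1\nu}=\Pi h_{p_1\nu}+\int p_1(t)\zeta_t\,\omega(dt).$$
By (9) and continuity, $\langle\zeta_t,\zeta_0\rangle\geq\frac12\|\zeta_t\|\|\zeta_0\|$ on $I$. Taking $p_1=1$ we obtain
$$\int\|\zeta_t\|\,\omega(dt)\leq2\|h_\nu\|.$$
Lemma 1(b), applied to $\Pi h_\nu$ and to each $\zeta_t$, then gives $\|A^jh_\nu\|\leq(J+2)^C\|h_\nu\|$ for $j\leq\deg p$.

Now write $x^i=pp_1+p_2$ with $\deg p_2<\deg p$. By Cauchy's formula on the circle of radius $B$, both $\sup_I|p_1|$ and the coefficients of $p_2$ are bounded by $CB^i$. We have
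$$A^ih_\nu=p_2(A)h_\nu+p(A)\Pi h_{p_1\nu}+\int p_1(t)\,p(A)\zeta_t\,\omega(dt).$$
The middle term lies in $E_P$. The other two have the required norm, by the preceding bounds and lemma 1(b). ∎

Call the support points of the distributional derivative $f_1'$ the *knots* of $f_1$. If these are finitely many points $x_i$, then $\prod_i(x-x_i)^2f_1'=0$. On the other hand, for any $f_2\in\mathcal F_r$ with partition points $a_l$, we can choose exponents $j_l\in\{2,3\}$ such that $\prod_l(x-a_l)^{j_l}f_2'$ is a finite measure of constant sign. Hence lemma 3 applies to $\nu=(f_2-f_1)'$ whenever $P$ is the product of $(x-x_i)^2$ over all but at most $2r+1$ knots of $f_1$. The omitted factors are absorbed into $p$.

Define the *effective dimension* $D$ as the smallest integer for which some $f_0\in\mathcal F_r$ has at most $D$ knots and satisfies $\|\partial u(f_0)\|\leq2^D$.

In the rest of this section, $\xi$ is any random element of $\mathcal H$ with

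$$\mathbb E\langle\xi,h\rangle^2\leq\|h\|^2,\qquad h\in\mathcal H. \tag{10}$$

In particular, $\mathbb E\|\Pi_V\xi\|^2\leq\dim V$ for every subspace $V$.

**Lemma 4.** *There is a space $E=E_Q$, $Q\in\mathcal P$, of dimension at most $CD$, which contains the polynomials of degree less than $D$, such that for all $u\in U$ and $i\geq0$,*

$$\|\partial u\|\leq CD(1+\|u\|),\qquad d(A^i\partial u,E)\leq2^{-D}B^i(1+\|u\|). \tag{11}$$

*Moreover,*

$$\mathbb E\sup_{u\in U}\frac{|\langle\xi,u-\Pi_{SE}u\rangle|}{1+\|u\|}\leq2^{1-D},\qquad \mathbb E\sup_{u\in U}\frac{|\langle\xi,u\rangle|}{1+\|u\|}\leq C\sqrt D. \tag{12}$$

**Proof.** Let $P_0$ have a double zero at each knot of $f_0$, and put $E_l=E_{x^lP_0}$. For $u=u(f_2)$, apply lemma 3 to $(f_2-f_0)'$ and $(f-f_0)'$, and then use lemma 1(a) $l$ times. This gives
$$d(A^i\partial u,E_l)\leq\frac{C^l}{\sqrt{l!}}(2D+2)^C2^{D+1}B^{i+l}(1+\|\partial u\|)\leq4^{-l}B^i(1+\|\partial u\|)$$
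for $l\geq l_0=C_1D$, where $C_1$ is a large integer constant. Put $E=E_{l_0}$.

Since $\ell(\partial u)=0$, lemma 2 applied to $\Pi_E\partial u$ yields
$$\|\partial u\|\leq Cl_0\big(\|u\|+d(\partial u,E)\big).$$
For large $C_1$ the last term can be absorbed, so that $1+\|\partial u\|\leq Cl_0(1+\|u\|)$. This proves (11). It also shows that
$$d(u,SE_l)\leq2^{-l}(1+\|u\|),\qquad l\geq l_0.$$

Let $v_l$ be a unit vector spanning $SE_{l+1}\ominus SE_l$. The first supremum in (12) is at most $\sum_{l\geq l_0}2^{-l}|\langle\xi,v_l\rangle|$, which gives the first bound. The second follows on adding $\|\Pi_{SE}\xi\|$. ∎

### 3.4. A subspace common to all shapes

Lemma 4 would give theorem 1 with $c$ of order $D$. To remove this factor we construct a subspace $F$ which carries all but a bounded part of the noise, and along which every nearby shape is almost invariant.

**Proposition 1.** *There is $D_0=D_0(b,r)$ such that, if $D\geq D_0$, some subspace $F\subset SE$ has the following properties.*

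*(a) The noise outside $F$ is bounded:*
$$\mathbb E\sup_{u\in U,\ \|u\|\leq D}\frac{|\langle\xi,u-\Pi_Fu\rangle|}{1+\|u-\Pi_Fu\|}\leq C.$$

*(b) For every shape $\mathcal C$ with $d(0,U_{\mathcal C})\leq D$ and every $z\in F$ with $\|z\|\leq D$,*
$$|d(z,U_{\mathcal C})-d(0,U_{\mathcal C})|\leq C\|z\|/\sqrt D.$$

**Proof.** We take $D$ large without further mention. By (11), every $f_1\in\mathcal F_r$ with $\|u(f_1)\|\leq2D$ satisfies $\|\partial u(f_1)\|\leq CD^2\leq2^{D-1}$. By minimality of $D$, it therefore has at least $D$ knots.

Call $P$ *admissible* if, for some such $f_1$ with finitely many knots, it is the product of $(x-x_i)^2$ over all but at most $2r+1$ of them. Then $\deg P\geq D$.

*Step 1: an invariant set.* Let $q=\lfloor D^{1/4}\rfloor$ and $V=E_{x^q}\subset E$. Let $\mathcal S$ consist of all vectors $B^{-i}A^ih$, $i\geq0$, where either

- $h=\partial u$ with $u\in U$ and $\|u\|\leq2D$, or
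- $h\in V$ and $\|h\|\leq2^q$.

The set $\mathcal S$ is bounded, since $B^{-i}x^ie_x$ and its $x$-derivative are bounded on $I$, uniformly in $i$. It satisfies $A\mathcal S\subset B\mathcal S$. We claim that for a constant $c_1=c_1(b,r)$, all $s\in\mathcal S$ and all admissible $P$ with $\deg P\leq D^3$,

$$d(s,E)\leq D^{-1},\qquad d(s,E_P)\leq D^{c_1}. \tag{13}$$

The first bound follows from (11). For $h=\partial u(f_2)$, the second follows from lemma 3 applied to $(f_2-f_1)'$ and $(f-f_1)'$. For $h\in V$ we have $s\in V$ and $\|s\|\leq(Cq)^q$, and we use (8) with $j=\lfloor D/2\rfloor$.

*Step 2: the long directions of $\mathcal S$.* Put $\Lambda=D^{c_1+4}$. Among all $0\leq j\leq\dim E+1$ and $s_1,\dots,s_j\in\mathcal S$, maximize
$$\Lambda^{-j}\|s_1\wedge\dots\wedge s_j\|$$
to within a factor of two, the empty product being one. Each $s_i$ then has distance at least $\Lambda/2$ from the span of the others, so

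$$\Big\|\sum_i\beta_is_i\Big\|\geq\tfrac12\Lambda\max_i|\beta_i|. \tag{14}$$

By (13) and (14), no nontrivial combination of the $s_i$ is orthogonal to $E$. Thus $j\leq\dim E$. Near-maximality now implies that $G=\operatorname{span}(s_1,\dots,s_j)$ satisfies $d(s,G)\leq2\Lambda$ for all $s\in\mathcal S$.

*Step 3: boundedly many further directions suffice.* We use the invariance of $\mathcal S$ under $A$, in the way displacement structure is used to bound singular values in [4]. Fix an integer $L>8(c_1+6)$ and put
$$G^+=\{h\in\mathcal E:A^Lh\in G\}.$$
This space has dimension $j+L$. We show that

$$d(s,G^+)\leq D^{-1},\qquad s\in\mathcal S. \tag{15}$$

For any $h\in\mathcal E$ there is $h_1\in G^+$ with
$$\|h-h_1\|\leq\|A^L(h-h_1)\|=d(A^Lh,G).$$
Indeed, solve $A^Lh_1=\Pi_GA^Lh$ and adjust $h_1$ by a polynomial of degree less than $L$, using lemma 1(a) and $\kappa_J\leq1$.

For $h=s$ the right-hand side is at most $2B^L\Lambda$. Put $v=\Pi_V(s-h_1)$. Then $\|v\|\leq C\Lambda$, and $L$ applications of lemma 1(a) give
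$$\|s-h_1-v\|\leq Cq^{-L/2}\Lambda\leq CD^{-2}.$$
Since $\mathcal S$ contains the ball of radius $2^q$ in $V$,
$$d(v,G^+)\leq d(A^Lv,G)\leq2^{1-q}\Lambda\|A^Lv\|\leq2^{-q}(Cq)^L\Lambda^2.$$
These two bounds prove (15).

*Step 4: definition of $F$ and proof of (a).* Put $\tilde G^+=\Pi_EG^+$. By (13) and (15), every $s\in\mathcal S$ is within $2/D$ of $\tilde G^+$. Let $\tilde s_i$ be the projection of $s_i$ onto $\tilde G^+$, and let $\tilde G$ be the span of the $\tilde s_i$. These vectors satisfy (14) with $\Lambda/4$ in place of $\Lambda/2$, so $\dim\tilde G=j$.

For $h\in\tilde G$ and admissible $P$ we have $d(h,E_P)\leq CD^{-3}\|h\|$. If $\deg P\leq D^3$, this follows from (13) and (14). Otherwise it follows from (8) with exponent six, because $h\in E$.

Define
$$F=\{Sh:\ h\in\tilde G,\ \ell(h)=\ell(Sh)=0\},\qquad F^+=S\tilde G^+.$$
Then $F\subset F^+\subset SE$. Since $S$ is injective on $\ker\ell$, we have $\dim F^+-\dim F\leq L+2$. By lemma 2,

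$$d(z,SE_P)\leq CD^{-2}\|z\|\qquad\text{for } z\in F\text{ and admissible }P. \tag{16}$$

Now let $u\in U$ with $\|u\|\leq D$. Since $\partial u\in\mathcal S$, we have $d(u,F^+)\leq C/D$. Decompose
$$u-\Pi_Fu=(\Pi_{F^+}-\Pi_F)u+(\Pi_{SE}-\Pi_{F^+})u+(u-\Pi_{SE}u).$$
The first term has norm at most $\|u-\Pi_Fu\|$ and lies in a fixed space of dimension at most $L+2$. The second has norm at most $C/D$ and lies in a fixed space of dimension at most $CD$. The third is controlled by (12). This proves (a).

*Step 5: normals to a shape have many zeros.* Let $\mathcal C$ and $z$ be as in (b), with $z\notin U_{\mathcal C}$. Let $u_1=u(f_1)$ be the point of $U_{\mathcal C}$ nearest to $z$, and put $v=(z-u_1)/\|z-u_1\|$. Projection onto a convex set is nonexpansive, so $\|u_1\|\leq2D$. In particular $f_1$ has at least $D$ knots and is nonconstant on some piece.

The measure $f_1$ maximizes $\int\langle v,e_x\rangle f_2(dx)$ over $f_2\in\mathcal C$. Let $\mathcal C^+$ be defined like $\mathcal C$, but without the constraint on the total mass. Truncating $f_1$ from above or below on a nonconstant piece gives members of $\mathcal C^+$ with mass on either side of one. Hence there is a Lagrange multiplier $\beta$ such that $f_1$ maximizes $\int\psi\,df_2$ over $\mathcal C^+$, where
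$$\psi(x)=\langle v,e_x\rangle-\beta=\langle v_0,e_x\rangle,\qquad v_0=v-\beta h_f.$$
As $\ell(v)=0$, we have $v_0\neq0$. By uniqueness of Laplace transforms, the entire function $\psi$ is not identically zero.

Within a piece, we may move part of the measure $f_1'$ from the neighbourhood of a knot to any other point without leaving $\mathcal C^+$. Therefore every knot inside an increasing piece minimizes a primitive of $\psi$ over that piece, and every knot inside a decreasing piece maximizes it. It follows that $\psi$ vanishes at each such knot and, by Rolle's theorem, between any two of them in the same piece. In particular $|\beta|\leq C$, so $\|v_0\|\leq C$, and the knots are finitely many.

Let $x_1<\dots<x_N$ be the knots inside pieces, so that $N\geq D-r-1$. Consider the $2N$ disjoint *cells*
$$(0,x_1),\ \{x_1\},\ (x_1,x_2),\ \{x_2\},\ \dots,\ \{x_N\}.$$
All but at most $r$ of them contain a zero of $\psi$.

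Put $J=2(N-r)$ and $P=\prod_{i\leq N-r}(x-x_i)^2$, which is admissible. Choose distinct zeros $t_1^0,\dots,t_J^0$ of $\psi$, taking $t_i^0$ from the $i$th cell if possible and from the last $2r$ cells otherwise. Every point $t$ in the product of the first $J$ cells then satisfies

$$\sum_i|t_i-t_i^0|\leq(r+1)b. \tag{17}$$

*Step 6: normals are almost orthogonal to $F$.* By (7), $Sh_{\delta_x'}=e_x$ and $Sh_{\delta_x}=-\int_0^xe_t\,dt$. Thus $SE_P$ is spanned by the averages of $e_t$ over each of the first $J$ cells.

For $t\in I^J$, let $\Omega(t)$ be the normalized exterior product of the divided differences $e_{[t_1]},e_{[t_1,t_2]},\dots,e_{[t_1,\dots,t_J]}$. This unit $J$-vector depends smoothly on $t$ and represents $E_{\prod(x-t_i)}$. If only $t_i$ varies, it is the exterior product of a fixed unit $(J-1)$-vector with $\zeta^Q_{t_i}/\|\zeta^Q_{t_i}\|$, where $Q=\prod_{l\neq i}(x-t_l)$. By (9), its partial derivatives have norm at most $\kappa_{J-1}$. Hence (17) gives
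$$\|\Omega(t)-\Omega(t^0)\|\leq CD^{-1/2}$$
on the product of the cells.

The exterior product of the cell averages is an average of the vectors $e_{t_1}\wedge\dots\wedge e_{t_J}$. Each of these is a positive multiple of $\Omega(t)$, since $t_1<\dots<t_J$. So $SE_P$ is represented by a weighted average $\bar\Omega$ of the $\Omega(t)$, and $\|\bar\Omega-\Omega(t^0)\|\leq CD^{-1/2}$.

Let $\iota$ denote the interior product with $v_0$. We have $\iota\Omega(t^0)=0$, because $\psi(t_i^0)=0$ for all $i$. Consequently
$$\|\Pi_{SE_P}v_0\|=\|\iota\bar\Omega\|/\|\bar\Omega\|\leq CD^{-1/2}.$$
Since $h_f\perp F$, (16) now gives $\|\Pi_Fv\|=\|\Pi_Fv_0\|\leq CD^{-1/2}$.

Finally, the function $\theta\mapsto d(\theta z,U_{\mathcal C})$ is Lipschitz on $[0,1]$. Where it is positive, its derivative is $\langle v_\theta,z\rangle$, with $v_\theta$ the unit normal belonging to $\theta z$. Steps 5 and 6 bound this derivative by $C\|z\|/\sqrt D$, which proves (b). ∎

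## 4. Proof of theorem 1

### 4.1. Quadratic approximation of the likelihood

Put $\Gamma(u)=2\langle\xi,u\rangle-\|u\|^2$.

**Lemma 5.** *There is a random element $\xi$ satisfying (10) such that the following holds with probability tending to one, uniformly in $f$. We have $\|\xi\|^2\leq\log n$, and for every probability measure $f_1$ on $I$, with $u=u(f_1)$,*

$$|2(\mathcal L_n(f_1)-\mathcal L_n(f))-\Gamma(u)|\leq1\qquad\text{if }\|u\|\leq\log^2n,$$
$$2(\mathcal L_n(f_1)-\mathcal L_n(f))\leq-\tfrac12\log^4n\qquad\text{otherwise}.$$

**Proof.** The map $h\mapsto\tilde h=h/h_f$ is an isometry from $\mathcal H$ to $L^2(g)$, and $g_{f_1}/g=1+n^{-1/2}\tilde u$. Put
$$\mathbb G(h)=n^{-1/2}\sum_i\big(\tilde h(Y_i)-\ell(h)\big),\qquad K=\lceil6\log n/\log\log n\rceil.$$
Let $\pi_1,\dots,\pi_K$ be an orthonormal basis in $\mathcal H$ of the polynomials of degree less than $K$, and set $\xi=\sum_j\mathbb G(\pi_j)\pi_j$. Then (10) holds, and $\mathbb E\|\xi\|^2\leq K=o(\log n)$.

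Polynomials of degree less than $K$ satisfy $\|\pi\|_{L^8(\varphi)}\leq C^K\|\pi\|_{L^1(\varphi)}$ by hypercontractivity [14, chapter 5]. The Cauchy–Schwarz inequality gives $\|\pi\|_{L^1(\varphi)}\leq\|\pi\|$ and $\|\tilde\pi\|_{L^4(g)}\leq C\|\pi\|_{L^8(\varphi)}$. Therefore $\|\tilde\pi_j\|_{L^4(g)}\leq n^{o(1)}$. In particular, the empirical Gram matrix of the $\tilde\pi_j$ differs from the identity by at most $n^{-1/2+o(1)}$ in expected norm.

Write $u=\pi+\rho$, where $\pi$ is the Taylor polynomial of $u$ at zero of degree $K-1$. Then
$$|\rho(y)|\leq R(y):=2\sqrt n\,(b|y|)^Ke^{b|y|}/K!,\qquad\|\tilde R\|_{L^4(g)}\leq\sqrt n\,C^KK^{-K/2}\leq n^{-2}$$
for large $n$. Hence the functions $\tilde u$ with $\|u\|\leq\log^2n$ have an envelope of $L^4(g)$-norm $n^{o(1)}$. By Markov's inequality and the bound on the Gram matrix, the three quantities
$$\mathbb G(u)-\langle\xi,u\rangle=\mathbb G(\rho)-\langle\xi,\rho\rangle,\qquad \frac1n\sum_i\tilde u(Y_i)^2-\|u\|^2,\qquad n^{-3/2}\sum_i|\tilde u(Y_i)|^3$$
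tend to zero in probability, uniformly over these $u$. Expanding the logarithm gives the first inequality.

On the sphere $\|u\|=\log^2n$, the first inequality and $\|\xi\|^2\leq\log n$ imply the second. It extends to larger $\|u\|$ because $\mathcal L_n$ is concave on the segment from $f$ to $f_1$. ∎

### 4.2. Cancellation of the common term

Constants may now also depend on $\gamma$. Write $\tau_{\mathcal C}=d(0,U_{\mathcal C})$. We claim that, with probability at least $1-\gamma/2$, there is a vector $z$ with $\|z\|\leq\|\xi\|$ such that every shape satisfies

$$\sup_{U_{\mathcal C}}\Gamma\leq\|z\|^2-\tfrac12\tau_{\mathcal C}^2+C, \tag{18}$$

$$\sup\{\Gamma(u):u\in U_{\mathcal C},\ \|u\|\leq\|z\|\}\geq\|z\|^2-C\qquad\text{if } f\in\mathcal C. \tag{19}$$

If $D$ is less than a constant $D_1$, to be chosen below, take $z=0$. Then (18) follows from (12), and (19) follows by taking $u=0$.

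Otherwise take $z=\Pi_F\xi$. By (12), proposition 1(a) and Markov's inequality, there is a constant $M$, not depending on $D_1$, such that with the required probability
$$\|z\|\leq M\sqrt D,\qquad|\langle\xi,u\rangle|\leq M\sqrt D(1+\|u\|)\quad\text{for }u\in U,$$
and
$$|\langle\xi,u-\Pi_Fu\rangle|\leq M(1+\|u-z\|)\quad\text{for }u\in U,\ \|u\|\leq D.$$
Choose $D_1\geq D_0$ so large that these bounds imply $\|z\|\leq D$, and $\Gamma(u)\leq-\frac12\|u\|^2$ for $\|u\|>D$. Such $u$ satisfy the bound in (18).

For $\|u\|\leq D$ we use the identity
$$\Gamma(u)=\|z\|^2-\|u-z\|^2+2\langle\xi,u-\Pi_Fu\rangle.$$
If $u\in U_{\mathcal C}$, then $\tau_{\mathcal C}\leq D$, and proposition 1(b) gives $\|u-z\|\geq\tau_{\mathcal C}-C$. This proves (18). If $f\in\mathcal C$, the point $u$ of $U_{\mathcal C}$ nearest to $z$ has $\|u\|\leq\|z\|$, and $\|u-z\|\leq C$ by proposition 1(b). This proves (19).

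Now combine the claim with lemma 5. For $n\geq n_0(b,\gamma)$, with probability at least $1-\gamma$, all $\mathcal N\in\mathfrak H_r$ satisfy
$$2\Big(\sup_{\mathcal N}\mathcal L_n-\mathcal L_n(f)\Big)\leq\|z\|^2+C-\tfrac12\min\{n\delta^2(f,\mathcal N),\log^4n\},$$
and the left-hand side is at least $\|z\|^2-C$ if $f\in\mathcal N$. Both bounds apply to $\mathcal F_r$ itself. On subtracting, $\|z\|^2$ cancels and we obtain (3) and (4).

For $n<n_0$ it suffices to enlarge $c$, since $0\leq T_r(\mathcal N)\leq\sum_i(2b|Y_i|+b^2)$. ∎

## 5. Two illustrations

### 5.1. Resolving two close peaks

Let $f_\rho$ put mass $1/2$ at each of the points $b/2\pm\rho$. We show that $\delta(f_\rho,\mathcal M_1)\asymp\rho^4$ as $\rho\to0$.

The uniform distribution between $b/2\pm\sqrt3\rho$ has the same first three moments as $f_\rho$. A Taylor expansion of $x\mapsto e_x$ therefore gives the upper bound.

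Conversely, suppose that along a sequence $\rho\to0$ there were unimodal distributions at distance $o(\rho^4)$. Each $(X-b/2)^j$ has an unbiased estimator, a Hermite polynomial in $Y-b/2$, with bounded variance. By the Cauchy–Schwarz inequality, $Z=(X-b/2)/\rho$ would satisfy $\mathbb EZ\to0$ and $\mathbb E(Z^2-1)^2\to0$ under these distributions. A two-point law would then be a weak limit of unimodal laws, which is impossible.

By (4), the test of example 1 detects bimodality from $C\rho^{-8}$ observations, and by (5) no test can do so with a smaller order. For comparison, the variance of the sinc-kernel deconvolution estimator with bandwidth of order $\rho$ grows exponentially in $\rho^{-2}$ [8, section 3.3].

### 5.2. Laplace errors

For the errors used in the case study of [8], the analogue of theorem 2 is false for every procedure.

**Proposition 2.** *Let $I=[0,1]$, let the errors have density $\frac12e^{-|y|}$, and define $n^*$ accordingly. There is $c>0$ such that, for all large $n$, every level-$\alpha$ test of $\mathcal M_1$ has power less than $1-\gamma$ at some $f\in\mathcal M_3$ with $n\geq c\,(\log n)\,n^*(f,\mathcal M_1)$.*

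**Proof.** Let $f_0$ be the uniform density and $h=(\varepsilon\log n/n)^{1/5}$. Choose $M\asymp1/h$ disjoint intervals $(t_j,t_j+4h)\subset I$. Let $f_j-f_0$ take the values
$$\tfrac14(1,-c_h,c_h,-1),\qquad c_h=1+2\cosh h,$$
on the four quarters of the $j$th interval, and vanish elsewhere. This function is orthogonal to $1$, $e^x$ and $e^{-x}$. Hence $f_j\in\mathcal M_3$ for small $h$, and $H_j=g_{f_j}-g_{f_0}$ vanishes outside the $j$th interval. From $H_j-H_j''=f_j-f_0$ we get $|H_j|\leq Ch^2$.

Since the supports are disjoint, the $\chi^2$-divergence of the average of the $n$-fold product laws under the $f_j$ from that under $f_0$ is at most $M^{-1}\exp(Cnh^5)$. For small $\varepsilon$ this tends to zero. Every level-$\alpha$ test thus has power at most $\alpha+o(1)$ at some $f_j$.

It remains to show that $n^*(f_j,\mathcal M_1)\leq Ch^{-5}$. Let $\eta\geq0$ be smooth and supported in $(-\frac12,\frac12)$, with $\eta(0)=1$. Put $\eta_i(x)=\eta((x-t_j)/h-i)$. Then
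$$\int\eta_1\,df_j'\leq-1,\qquad\int\eta_2\,df_j'\geq1,$$
whereas no unimodal distribution makes the first integral negative and the second positive. The integrals are estimated without bias by the sample means of $(\eta_i'''-\eta_i')(Y)$. Since $g_f\leq\frac12$, each summand has variance at most $Ch^{-5}$ under every $f$. Chebyshev's inequality gives the required test. ∎

## 6. Discussion

Normal errors make estimation very hard, but they make the choice of a test easy. On a bounded interval, and with a bounded number of monotone pieces, all shapes near the truth can fit the noise in almost the same directions. Only a bounded amount of noise is left to distinguish between them. With Laplace errors there are many nearly independent places where a mode might hide, and searching them costs at least a logarithmic factor.

The results have three limitations. First, we prove that critical values independent of $n$ exist, but the proof does not give useful numerical values, and we have not studied the computation of the statistics. Second, the constants depend on the length of the support relative to the error standard deviation, and on the number of pieces. Third, the error variance is assumed known. Practical calibration and the treatment of an estimated variance remain open.
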